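# Sharp Limits on Over-Correction in a Multilevel Proximal Algorithm for Composite Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Multilevel proximal algorithms multiply the coarse correction by a step-size $\tau$ before taking a proximal step. The analysis of Parpas, Luong, Rueckert and Rustem requires $\tau<1+1/(2m)$, where $m$ is the number of coarse iterations. We determine how far this range can be extended for a V-cycle with $J$ levels, Galerkin coarse models and proximal gradient post-smoothing. The cycle converges for $1\le\tau<1+2\gamma/\rho$. Here $\rho$ is the largest eigenvalue of an explicit $J\times J$ matrix, and $\gamma\in[1/2,1]$ equals one when the smooth term is affine. If the total step-size does not increase towards the fine level, and each intermediate level takes one step, then every $\tau>1+2/\rho$ produces a non-optimal periodic orbit on a problem with no smooth term. For two levels with a common step-size and one fine step, the threshold lies between $1+2/\sqrt{m+1}$ and $1+2/\sqrt m$. With one step per level and geometrically graded step-sizes, the safe range of over-correction is exponentially small in $J$, even for $\ell_1$-regularized least squares. For smooth problems with one step per level it always has length at least $\tan^2(\pi/(2J))$.

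**Keywords** Composite convex optimization · Multigrid · Over-correction · Worst-case analysis

## 1 Introduction

A search direction computed from a coarse model is often too short. A standard remedy in linear multigrid, especially with aggregation, is to multiply it by a fixed factor $\tau>1$ [3,4]. This is called *over-correction*. For a positive definite quadratic with an exact Galerkin coarse solve, every factor below two is safe. We ask which factors are safe for a composite convex objective.

The question arises from the Multilevel Iterative Shrinkage Thresholding Algorithm (MISTA) of Parpas, Luong, Rueckert and Rustem [12]. MISTA runs $m$ coarse iterations, scales their displacement by $\tau$, and applies a proximal step. Its analysis uses a fixed $\tau$ and no line search. For an isometric prolongation, the condition in [12, Theorem 3] forces $\tau<1+1/(2m)$. This leaves a wide gap to the quadratic case.

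Other nonlinear multilevel methods avoid the question. Some safeguard the correction with a line search, or use it only finitely often [1,5,8,10,15]. Subspace correction methods are built so that every correction decreases the objective [7,13].

The closest quantitative results concern a single level. Extrapolating after every $m$ gradient steps of size comparable to $1/L$ is known to converge for factors $1+O(1/m)$ [6,16]. Luner and Grimmer [9] study one final extrapolation, and place the best factor between $1+\Theta(1/\sqrt{m\log m})$ and $1+\Theta(1/\sqrt m)$. We are not aware of an earlier sharp threshold for a non-smooth multilevel method.

We study a V-cycle version of MISTA with Galerkin coarse models. Section 3.2 lists its differences from the algorithm in [12]. Let $t_\ell$ be the sum of the step-sizes used on level $\ell$, where level $1$ is the coarsest. Define the symmetric $J\times J$ matrix $K$ by

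$$K_{\ell\ell}=0,\qquad K_{j\ell}=K_{\ell j}=\sqrt{t_j/t_\ell}\quad(j<\ell),\tag{1}$$

and let $\rho$ be its largest eigenvalue. Suppose that $t_1\ge\dots\ge t_J$ and that each intermediate level takes one step. Our main result is that the convergence threshold is

$$\tau=1+\frac2\rho$$

when the smooth term is affine. For a general smooth term, the threshold exceeds one by at least half of this amount. The counterexample is a function of two variables, built from the Perron vector of $K$.

For two levels, this replaces the margin $1/(2m)$ of [12] by the asymptotically optimal $2/\sqrt m$. For many levels, it shows that the non-smooth term has a large cost. Take one step per level, with step-sizes that grow by a factor of four at each coarsening, as for a second order elliptic operator. Smooth problems then tolerate a margin of order $J^{-2}$. Composite problems tolerate only a margin of order $2^{-J}$. This already happens for $\ell_1$-regularized least squares with the aggregation operator of [12].

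**Outline** Section 2 proves an inequality for repeated proximal gradient steps, and Section 3 describes the algorithm. The threshold is established in Section 4. Section 5 treats smooth and $\ell_1$-regularized models.

## 2 Composite Convex Optimization and Proximal Steps

### 2.1 Notation and Problem Description

We consider

$$\min_{x\in\mathbb R^n}\ \{F(x)\triangleq f(x)+g(x)\}.$$

The function $f$ is convex with a Lipschitz continuous gradient, and $g$ is proper, closed and convex. We assume that a minimizer $x_\star$ exists, and write $F_\star=F(x_\star)$. Norms are Euclidean, and $a_+=\max\{a,0\}$.

An ISTA step [2] of size $h$ maps $x$ to $\operatorname{prox}_{hg}(x-h\nabla f(x))$. In this section $L$ is a Lipschitz constant of $\nabla f$, and $hL\le1$.

### 2.2 Repeated ISTA steps

The first lemma collects known estimates, see [2,14]. We include the short proof.

**Lemma 1** *Let $h=1$, let $x_0,x_1,\dots$ be ISTA iterates, and put $\delta_i=\|x_i-x_{i-1}\|$. For each $i\ge1$ there is a subgradient of $F$ at $x_i$ whose norm $\zeta_i$ satisfies $\delta_{i+1}\le\zeta_i\le\delta_i$. With $c_i=\max\{\zeta_i^2,(1-L)\delta_i^2\}$, we have for all $u$,*

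$$2(F(u)-F(x_i))\ge\|x_i-u\|^2-\|x_{i-1}-u\|^2+c_i,\tag{2}$$

$$2(F(x_{i-1})-F(x_i))\ge\delta_i^2+c_i.\tag{3}$$

*Proof* The function $\psi=\frac12\|\cdot\|^2-f$ is convex with a 1-Lipschitz gradient, and $x_i=\operatorname{prox}_g(\nabla\psi(x_{i-1}))$. Hence $\nabla\psi(x_{i-1})-\nabla\psi(x_i)\in\partial F(x_i)$. The norm $\zeta_i$ of this vector is at most $\delta_i$. It is at least $\delta_{i+1}$ because $\operatorname{prox}_g$ is nonexpansive.

Add the subgradient inequality for $g$ at $x_i$ to the gradient inequality for $f$ at $x_{i-1}$. This gives (2) with $c_i$ replaced by

$$2\big(\psi(x_i)-\psi(x_{i-1})-\langle\nabla\psi(x_{i-1}),x_i-x_{i-1}\rangle\big).$$

This quantity is at least $\zeta_i^2$ by [11, Theorem 2.1.5]. It is at least $(1-L)\delta_i^2$ because $\psi$ is $(1-L)$-strongly convex. Taking $u=x_{i-1}$ gives (3). □

We need a bound that relates the change in $F$ to the distance from a reference point, both when the iterates approach that point and when they move away from it.

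**Lemma 2** *Let $y$ be obtained from $z$ by $\nu\ge1$ ISTA steps of size $h$. Put*

$$t=\nu h,\qquad\gamma=\max\Big\{1-\frac{hL}2,\ \frac\nu{\nu+1}\Big\}.$$

*For $u\in\operatorname{dom}F$, let $b=\|z-u\|$ and $e=\|y-u\|$. Then*

$$t\,(F(u)-F(y))\ \ge\ e(e-b)-(1-\gamma)(e-b)_+^2.\tag{4}$$

*The right side is at least $\gamma e^2-eb$, and also at least $-b^2/4$.*

*Proof* Scale $F$ so that $h=1$. Let $x_0=z$, $r_i=\|x_i-u\|$ and $D_i=F(u)-F(x_i)$.

Suppose first that $e\le b$. By (3) and the monotonicity of $\zeta_i$, we have $D_\nu\ge D_i+(\nu-i)\zeta_\nu^2$ for $1\le i\le\nu$. Summing (2) therefore gives

$$2\nu D_\nu\ge e^2-b^2+\nu^2\zeta_\nu^2.$$

If $D_\nu\ge0$ there is nothing to prove. Otherwise let $P=-\nu D_\nu>0$. The subgradient inequality at $y$ gives $P\le\nu\zeta_\nu e$, so

$$b^2\ge e^2+2P+P^2/e^2=(e+P/e)^2.$$

Thus $P\le e(b-e)$, which is (4).

Now suppose that $e>b$. Let $\bar r_i=\max_{k\le i}r_k$ and $w_i=\bar r_i-\bar r_{i-1}$. Then $0\le w_i\le\delta_i$ and $p\triangleq\sum_{i=1}^\nu w_i\ge e-b$. Choose $j$ for which $w_j$ is largest. Then $w_j\ge p/\nu>0$ and $r_j=\bar r_j$, so

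$$r_j^2-r_{j-1}^2\ge2w_j\bar r_{j-1}+w_j^2\ge\frac{2bp}\nu+2\sum_{i<j}w_i^2+w_j^2.$$

Use (2) at index $j$ and (3) at all later indices to obtain

$$2D_\nu\ge\frac{2bp}\nu+2\sum_{i<j}w_i^2+w_j^2+c_j+\sum_{i>j}(w_i^2+c_i).$$

We bound $c_i$ in two ways. The bound $c_i\ge w_{i+1}^2$ for $i<\nu$, together with the Cauchy-Schwarz inequality, gives

$$D_\nu\ge\frac{bp}\nu+\sum_{i\ne j}w_i^2+\frac{w_j^2}2\ge\frac{bp}\nu+\frac{p^2}{\nu+1}.$$

The bound $c_i\ge(1-L)w_i^2$ gives $D_\nu\ge bp/\nu+(1-L/2)p^2/\nu$. Hence $\nu D_\nu\ge b(e-b)+\gamma(e-b)^2$, which is (4).

The last statement of the lemma follows by considering $e\le b$ and $e>b$ separately. □

For $u=x_\star$, the consequence $F(y)-F(u)\le b^2/(4t)$ is the tight ISTA rate of [14]. The first half of the proof adapts the approach of that paper.

## 3 The Over-Corrected Multilevel Algorithm

### 3.1 Information transfer and coarse models

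We use isometric prolongation operators and take their transposes as restrictions. The hierarchy can then be described by nested subspaces

$$\{0\}\ne V_1\subset\dots\subset V_{J-1}\subsetneq V_J=\mathbb R^n,\qquad J\ge2.$$

This covers the coordinate-wise restriction of [12] and, after normalization, its aggregation of four pixels into one.

At a point $x\in\operatorname{dom}F$, the *Galerkin model* on level $\ell$ is the restriction of $F$ to $x+V_\ell$. An ISTA step of size $h_\ell>0$ for this model is

$$T_\ell(z)=\arg\min_{y\in x+V_\ell}\ \langle\nabla f(z),y\rangle+g(y)+\frac{\|y-z\|^2}{2h_\ell}.$$

**Assumption 1** *The restriction of $f$ to each translate of $V_\ell$ has an $L_\ell$-Lipschitz gradient, and $h_\ell L_\ell\le1$.*

### 3.2 Algorithm Description

Level $\ell$ performs $\nu_\ell\ge1$ steps. The factor $\tau\ge1$ is fixed.

> **Algorithm 1: Over-corrected V-cycle, $x\mapsto x^+$**
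>
> Set $y_0=x$.
>
> For $\ell=1,\dots,J$, scale the coarse correction and then smooth:
> $$z_\ell=x+\tau(y_{\ell-1}-x),\qquad y_\ell=T_\ell^{\nu_\ell}(z_\ell).$$
> Return $x^+=y_J$.

From now on $x_k$ denotes the result of $k$ cycles started at $x_0\in\operatorname{dom}F$. We write

$$\beta=\tau-1,\qquad t_\ell=\nu_\ell h_\ell,\qquad \gamma=\min_\ell\max\Big\{1-\frac{h_\ell L_\ell}2,\frac{\nu_\ell}{\nu_\ell+1}\Big\}.$$

Note that $\gamma\ge1/2$, and that $\gamma=1$ when $f$ is affine.

Algorithm 1 differs from MISTA in three respects.

1. It follows a fixed schedule, and the relaxation parameter of [12] is set to one.
2. The proximal step after a correction includes the gradient of $f$. Without this term a minimizer need not be a fixed point. For $f=0$ and a single step of size one, the update is that of [12, (16)].
3. It uses Galerkin models. When $g=0$ and the step-sizes agree, these satisfy the first order coherence condition of [12]. For other $g$ they need not.

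We do not use the contraction estimate in [12, Theorem 3]. It cannot hold at every point, because for $g=0$ a coarse correction does not change the component of the error orthogonal to the coarse space.

## 4 Global convergence analysis

We first state the two results that determine the threshold. Recall that $\rho$ is the largest eigenvalue of the matrix (1).

**Theorem 1 (Convergence)** *Suppose that Assumption 1 holds and $1\le\tau<1+2\gamma/\rho$. Then $F(x_k)$ decreases to $F_\star$. If the solution set is bounded, then $F(x_k)-F_\star=O(1/k)$. If $F$ is strongly convex, then $F(x_k)-F_\star$ converges Q-linearly.*

**Theorem 2 (Sharpness)** *Suppose that $t_1\ge\dots\ge t_J$ and that $\nu_\ell=1$ for $1<\ell<J$. For every hierarchy and every $\tau>1+2/\rho$, there are a problem with $f=0$ and a non-optimal point $x_0$ such that $x_k=(-1)^kx_0$ for all $k$. The function $g$ is finite and even. It can be chosen to be polyhedral, or to be strongly convex.*

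### 4.1 Convergence below the threshold

It is enough to establish a sufficient decrease property.

**Lemma 3** *Suppose that Assumption 1 holds, and that for some $c>0$ every cycle satisfies*

$$\max\{\|z_J-x\|^2,\|x^+-x\|^2\}\le c\,(F(x)-F(x^+)).\tag{5}$$

*Then the conclusions of Theorem 1 hold.*

*Proof* Let $\Delta_k=F(x_k)-F_\star$, which is nonincreasing by (5). Lemma 2 on the finest level gives $F(x^+)\le F(u)+\|z_J-u\|^2/(4t_J)$. Take $u=x_k+\theta(x_\star-x_k)$ with $\theta\in[0,1]$. By convexity and (5),

$$\theta\Delta_k-\frac{\theta^2\|x_k-x_\star\|^2}{2t_J}\le C(\Delta_k-\Delta_{k+1}),\qquad C=1+\frac c{2t_J}.\tag{6}$$

By (5) the steps $x_{k+1}-x_k$ are square summable, so $\|x_k-x_\star\|^2=O(k)$. Sum (6) over $k\ge2$ with $\theta=1/(k\ln k)$. This shows that $\sum\Delta_k/(k\ln k)<\infty$, and hence $\Delta_k\to0$.

If the solution set is bounded, so are the level sets of $F$. Choose $R>0$ with $\|x_k-x_\star\|\le R$ for all $k$ and $t_J\Delta_0\le R^2$. Taking $\theta=t_J\Delta_k/R^2$ gives $\Delta_k-\Delta_{k+1}\ge t_J\Delta_k^2/(2CR^2)$. Therefore $\Delta_k\le2CR^2/(t_Jk)$.

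If $F$ is $\mu$-strongly convex, then $\|x_k-x_\star\|^2\le2\Delta_k/\mu$. Taking $\theta=\min\{1,\mu t_J/2\}$ gives $\Delta_{k+1}\le(1-\theta/(2C))\Delta_k$. □

*Proof of Theorem 1* Let $e_\ell=\|y_\ell-y_{\ell-1}\|$ and $\xi_\ell=e_\ell/\sqrt{t_\ell}$. Apply Lemma 2 on $x+V_\ell$ with $u=y_{\ell-1}$. Since

$$\|z_\ell-y_{\ell-1}\|=\beta\|y_{\ell-1}-x\|\le\beta\sum_{j<\ell}e_j,$$

summing over the levels gives

$$F(x)-F(x^+)\ge\sum_\ell\frac{\gamma e_\ell^2-\beta e_\ell\sum_{j<\ell}e_j}{t_\ell}=\gamma\|\xi\|^2-\frac\beta2\,\xi^\top K\xi\ge\Big(\gamma-\frac{\beta\rho}2\Big)\|\xi\|^2.$$

Both $\|z_J-x\|$ and $\|x^+-x\|$ are at most $\tau\sum e_\ell\le\tau(\sum t_\ell)^{1/2}\|\xi\|$. Hence (5) holds. □

### 4.2 Periodic orbits above the threshold

A failure of descent in one cycle would not rule out convergence. We need the increments on all levels to come from one convex function, and the next cycle must return to the starting point. The following lemma shows that the Perron vector meets both requirements.

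**Lemma 4** *Let $t_1\ge\dots\ge t_J$ and $\beta>2/\rho$. There are $e_1,\dots,e_J>0$ with sum $2$ such that the numbers*

$$d_\ell=\sum_{j\le\ell}e_j,\qquad\sigma_\ell=\frac{\beta d_{\ell-1}-e_\ell}{t_\ell}=\frac{\tau d_{\ell-1}-d_\ell}{t_\ell}\qquad(d_0=0)$$

*satisfy*

$$-\sigma_J<\sigma_1<\sigma_2<\dots<\sigma_J,\qquad S\triangleq\sum_\ell\sigma_\ell e_\ell>0.$$

*Proof* The matrix $K$ is nonnegative and irreducible, so it has a positive eigenvector $\xi$ for $\rho$. Put $e_\ell=\sqrt{t_\ell}\,\xi_\ell$, scaled so that $d_J=2$. Then $S=(\beta\rho/2-1)\|\xi\|^2>0$. The eigenvalue equation reads

$$\rho\,\frac{e_\ell}{t_\ell}=\frac{d_{\ell-1}}{t_\ell}+\sum_{j>\ell}\frac{e_j}{t_j}.\tag{7}$$

Therefore

$$\sigma_\ell=\Big(\beta-\frac1\rho\Big)\frac{d_{\ell-1}}{t_\ell}-\frac1\rho\sum_{j>\ell}\frac{e_j}{t_j},$$

which is strictly increasing in $\ell$. Using (7) at $\ell=1$ and at $\ell=J$, we obtain

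$$(\rho+1)\frac{e_1}{t_1}=\sum_j\frac{e_j}{t_j}\le\frac{d_J}{t_J}=(\rho+1)\frac{e_J}{t_J}.$$

Since $d_{J-1}=\rho e_J$, it follows that

$$\sigma_J=(\beta\rho-1)\frac{e_J}{t_J}>\frac{e_J}{t_J}\ge\frac{e_1}{t_1}=-\sigma_1.\qquad□$$

*Proof of Theorem 2* Choose a unit vector in $V_1$ and a unit vector orthogonal to $V_{J-1}$. Let $(s,w)$ be the corresponding coordinates. The function $g$ will depend only on $(s,w)$, and all other coordinates remain zero. The levels $\ell<J$ can then change only $s$.

*The function.* Use the numbers of Lemma 4 and put $s_\ell=d_\ell-1$. Let $\varphi$ be the piecewise linear function with $\varphi(-1)=0$ and slope $\sigma_\ell$ on $[s_{\ell-1},s_\ell]$ for $1\le\ell<J$. Extend its first and last pieces to the whole line. It is convex by Lemma 4.

Choose $c,\varepsilon>0$ so small that

$$c<\frac{(\sigma_1+\sigma_J)e_1}{\nu_1},\qquad c+\frac{4\varepsilon^2}{t_J}<S,\qquad\frac{2\varepsilon^2}{t_J}<\sigma_J.\tag{8}$$

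For a large constant $M$, define

$$U(s,w)=\varphi(s)+\frac M\varepsilon(w-\varepsilon),\qquad W(s,w)=c+\sigma_J(s-1)+\frac{2\varepsilon}{t_J}(w+\varepsilon),$$

$$g(x)=\max\{U(x),U(-x),W(x),W(-x)\}.$$

We show that one cycle maps $x_0=(-1,\varepsilon)$ to $-x_0$.

*The coarse levels.* Let $x=(s,\varepsilon)$ with $-1+e_1/\nu_1\le s\le s_{J-1}$. Then $U(x)=\varphi(s)$ is the only active term, for the following reasons.

- We have $U(-x)=\varphi(-s)-2M<\varphi(s)$ for large $M$.
- By (8), $W(-x)=c-\sigma_J(s+1)<\sigma_1(s+1)\le\varphi(s)$.
- The function $\varphi(s)-\sigma_J(s-1)$ is decreasing and equals $S$ at $s_{J-1}$. By (8), $W(x)<\varphi(s)$.

On level $1$, each step therefore increases $s$ by $-h_1\sigma_1=e_1/\nu_1$, and $y_1=(s_1,\varepsilon)$.

Let $1<\ell<J$ and suppose that $y_{\ell-1}=(s_{\ell-1},\varepsilon)$. The first coordinate of $z_\ell$ is $\tau d_{\ell-1}-1=s_\ell+t_\ell\sigma_\ell$. Since $\sigma_\ell\in\partial\varphi(s_\ell)$, the single proximal step gives $y_\ell=(s_\ell,\varepsilon)$.

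*The fine level.* Put

$$x(\theta)=-x_0+\theta t_J\nabla W=(1+\theta t_J\sigma_J,\ -\varepsilon+2\theta\varepsilon).$$

Then $z_J=x(1)$. For $\theta\in\{0,1/\nu_J,\dots,1-1/\nu_J\}$ we have $W(x(\theta))\ge c$. For large $M$, the other three terms satisfy

$$\begin{aligned}
U(x(\theta))&=\varphi(1+\theta t_J\sigma_J)-2M(1-\theta)\le0,\\
U(-x(\theta))&=\theta(-\sigma_1t_J\sigma_J-2M)\le0,\\
W(-x(\theta))&\le c-2\sigma_J+4\varepsilon^2/t_J<c.
\end{aligned}$$

So $W$ is the only active term at these points. Each fine step subtracts $h_J\nabla W$, and $x^+=x(0)=-x_0$.

Since $g$ is even, the next cycle returns to $x_0$. For large $M$,

$$g(0)=\max\{\varphi(0)-M,\ c-\sigma_J+2\varepsilon^2/t_J\}<c=g(x_0),$$

so the orbit is not optimal.

*Strong convexity.* Add $\frac\mu2\|x\|^2$ to $g$. On an affine piece with gradient $a$, a proximal step becomes $x\mapsto(x-ha)/(1+h\mu)$ in the free coordinates. There is a unique $a(\mu)$ for which $\nu$ such steps carry a given $z$ to a given $y$. The iterates lie on the segment $[z,y]$. As $\mu\to0$ they become equally spaced, and $a(\mu)\to(z-y)/(\nu h)$.

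Keep the points $z_\ell,y_\ell$, and replace the slopes of $\varphi$ and the gradient of $W$ by the corresponding values $a(\mu)$, retaining $\varphi(-1)=0$ and $W(-x_0)=c$. For small $\mu$ the slopes remain increasing. The same terms remain active, because the comparisons above are strict at the finitely many iterates. Hence the orbit persists, while the unique minimizer is $0$. □

### 4.3 Standard hierarchies

Under the hypotheses of Theorem 2, the threshold for affine $f$ is exactly $1+2/\rho$. Over all problems that satisfy Assumption 1, it lies between $1+1/\rho$ and $1+2/\rho$.

**Corollary 1** *Suppose that Assumption 1 holds and $\tau\ge1$.*

*(a) Let $J=2$, $h_1=h_2$ and $\nu_1=m\ge\nu_2=\nu$. The conclusions of Theorem 1 hold if $\tau<1+2\sqrt{\nu/(m+1)}$. For affine $f$ the threshold is exactly $1+2\sqrt{\nu/m}$.*

*(b) Let all $\nu_\ell=1$ and let the step-sizes be equal. For affine $f$ the threshold is $(J+1)/(J-1)$.*

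*(c) Let all $\nu_\ell=1$ and $h_{\ell-1}=r^2h_\ell$, with $r>1$ fixed. Then $\rho=r^{J+1}/(r^2-1)+O(J)$. For $r=2$ and affine $f$ the threshold is $1+(3+o(1))2^{-J}$.*

*Proof* (a) Here $\rho=\sqrt{m/\nu}$, which gives the second statement. For the first, scale so that $h_1=h_2=1$. By (4),

$$F(x)-F(x^+)\ge\frac{e_1^2}{m+1}+\frac{e_2(e_2-\beta e_1)-\frac12(e_2-\beta e_1)_+^2}\nu.$$

The second term is at least $-\beta^2e_1^2/(4\nu)$, and it is positive when $e_1=0<e_2$. So the right side is positive for all nonzero $(e_1,e_2)\ge0$. By homogeneity and compactness, it is at least a positive multiple of $e_1^2+e_2^2$. Lemma 3 applies.

(b) All off-diagonal entries of $K$ equal one, so $\rho=J-1$.

(c) Let $a_j=r^{1-j}$ and $b_j=r^{j-J}$. The matrix $r^{J-1}(ab^\top+ba^\top)$ has entries $r^{|j-\ell|}+r^{-|j-\ell|}$, so it differs from $K$ by a symmetric matrix with bounded absolute row sums. Its largest eigenvalue is

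$$r^{J-1}(\|a\|\|b\|+\langle a,b\rangle)=\frac{r^{J+1}}{r^2-1}+O(J).\qquad□$$

## 5 Smooth and $\ell_1$-regularized models

### 5.1 Smooth models with one step per level

The exponential decay in Corollary 1(c) is caused by the non-smooth term.

**Theorem 3** *Let $g=0$ and $\nu_\ell=1$ for all $\ell$.*

*(a) Under Assumption 1, the conclusions of Theorem 1 hold for $1\le\tau<\sec^2(\pi/(2J))$.*

*(b) For $J\ge3$ and $\tau=\sec(\pi/J)$, there are a hierarchy, a convex quadratic $f$ and a starting point for which $f(x_k)$ is unbounded, with $h_\ell=1/L_\ell$.*

The two margins are asymptotic to $\pi^2/(4J^2)$ and $\pi^2/(2J^2)$.

*Proof* (a) Let $d=\sum_jv_j$ with $v_j\in V_j$. The derivative of $r\mapsto f(x+rd)$ is Lipschitz with constant $(\sum_j\sqrt{L_j}\|v_j\|)^2$. For twice differentiable $f$, this is the triangle inequality for the seminorm $(v^\top\nabla^2f\,v)^{1/2}$. The general case follows by mollification, which preserves convexity and the constants $L_j$.

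Define

$$a_\ell=\frac{\|y_\ell-z_\ell\|}{\sqrt{h_\ell}},\qquad N_\ell=\sum_{j\le\ell}\tau^{\ell-j}a_j,\qquad D_\ell=f(x)-f(y_\ell).$$

Since $y_\ell-x=\sum_{j\le\ell}\tau^{\ell-j}(y_j-z_j)$, the function

$$r\mapsto\tfrac12N_\ell^2r^2+f(x)-f(x+r(y_\ell-x))$$

is convex and vanishes at zero. Its value at $\tau$ is therefore at least $\tau$ times its value at $1$. Together with the descent inequality $f(z_{\ell+1})-f(y_{\ell+1})\ge a_{\ell+1}^2/2$, this gives

$$2D_{\ell+1}\ge2\tau D_\ell-\tau\beta N_\ell^2+a_{\ell+1}^2.$$

The case $\beta=0$ is covered by Theorem 1. Otherwise write $\beta=\tan^2\vartheta$ with $0<J\vartheta<\pi/2$, and put $u_\ell=\tan(\ell\vartheta)/\tan\vartheta$. For $\ell<J$ we have $\beta u_\ell<1$, and the addition formula for the tangent gives

$$u_{\ell+1}=\frac{u_\ell+1}{1-\beta u_\ell}=1+\frac{\tau u_\ell}{1-\beta u_\ell}.$$

We claim that $2D_\ell\ge N_\ell^2/u_\ell$. This holds for $\ell=1$. If it holds for $\ell$, the Cauchy-Schwarz inequality gives

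$$2D_{\ell+1}\ge\frac{1-\beta u_\ell}{\tau u_\ell}(\tau N_\ell)^2+a_{\ell+1}^2\ge\frac{N_{\ell+1}^2}{u_{\ell+1}}.$$

Both $\|z_J-x\|$ and $\|x^+-x\|$ are at most $N_J\max_\ell\sqrt{h_\ell}$. So (5) holds.

(b) We use the classical configuration of projections onto equally spaced lines. Let $n_\ell=(\cos(\ell\pi/J),\sin(\ell\pi/J))$. Let $B$ be a $2\times J$ matrix whose column $b_\ell$ is orthogonal to $n_\ell$ and has length $\Lambda^\ell$. Take $f(x)=\frac12\|Bx\|^2$, and let $V_\ell$ be spanned by the first $\ell$ coordinate vectors.

A step on level $\ell$ multiplies $Bx$ by $I-M_\ell/\|M_\ell\|$, where $M_\ell=\sum_{j\le\ell}b_jb_j^\top$. As $\Lambda\to\infty$, this matrix tends to the projection onto the line spanned by $n_\ell$.

In the limiting cycle, $Bx=n_0$ gives $By_\ell=c_\ell n_\ell$, where $c_0=1$ and

$$c_\ell=\tau\cos(\pi/J)\,c_{\ell-1}-\beta\cos(\ell\pi/J)=c_{\ell-1}-\beta\cos(\ell\pi/J).$$

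Since $\sum_{\ell=1}^J\cos(\ell\pi/J)=-1$, we get $c_J=\tau$. As $n_J=-n_0$, the limiting cycle has the eigenvalue $-\tau$. For large $\Lambda$, the linear map $Bx\mapsto Bx^+$ therefore has spectral radius greater than one. The claim follows because $B$ is surjective. □

### 5.2 Least squares with $\ell_1$ regularization

Next we show that the exponential decay occurs with the usual $\ell_1$ penalty and the aggregation operator of [12].

**Theorem 4** *Let $V_{J-1}$ consist of the vectors that are constant on consecutive groups of four coordinates, and let $V_1$ contain the constant vectors. Suppose that $\nu_J=1$, that $t_\ell\le t_1$ for all $\ell$, and that*

$$8\sqrt{t_J/t_1}\le\beta\le1/2.$$

*Then Algorithm 1 has a non-optimal orbit of period two on a problem with $f(x)=\frac12\|Ax-b\|^2$ and $g(x)=\mu\|x\|_1$ that satisfies Assumption 1.*

*Proof* We use the same function and the same starting values on every group. The subproblem on $x+V_{J-1}$ then has a constant shift as its solution, so the same holds on all coarser levels. It is enough to work in $\mathbb R^4$, with $V_\ell$ spanned by $\mathbf 1=(1,1,1,1)$ for $\ell<J$.

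*A constrained problem.* Let $a=\sqrt{3t_J/t_1}$. The hypotheses give $a<0.11$ and $\beta\ge4a/(1-a)$. Let $q=(1,1,1-a,1-a)$ and $Q=\|q\|^2$, so that $3.5<Q\le4-2a$. Let $\Pi$ be the projection onto $q^\perp$. We first minimize

$$\tilde f(v)=\frac{\|\Pi v\|^2}{2t_J}\quad\text{over}\quad\Omega=\{v:\ v_1\le1,\ v_2\ge-1\}.$$

Direct calculation gives $\|\Pi\mathbf 1\|^2=4a^2/Q$ and $(\Pi\mathbf 1)_2=-2a(1-a)/Q$. Hence $L_J=1/t_J$ and $L_\ell=\lambda\triangleq3/(Qt_1)$ for $\ell<J$. Assumption 1 holds.

The affine function

$$\Phi(r)=-r+\frac{r-1+\tau(1+r)(4-2a)}Q$$

has slope less than one and satisfies $\Phi(r)\ge1+\beta(1+r)$ for $r\ge1$. It therefore has a fixed point $r>1$, and $r-1\ge\beta(1+r)$.

Start at $v=-rq+(0,r-1,0,0)$. The point $v+d\mathbf 1$ is feasible exactly for $0\le d\le1+r$. The unconstrained minimizer along this line is at

$$d_\star=\frac{(r-1)(1-a)}{2a}\ge2(1+r).$$

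A step on level $\ell<J$ maps $d\ge0$ to $\min\{1+r,\ d+h_\ell\lambda(d_\star-d)\}$. Since $1-(1-h_1\lambda)^{\nu_1}\ge1-\exp(-3/4)>1/2$, level $1$ ends at $d=1+r$. Each intermediate level starts at $\tau(1+r)$ and returns to $1+r$.

On the fine level, the gradient step projects $v+\tau(1+r)\mathbf 1$ onto the line spanned by $q$. The result is $\Phi(r)q=rq$. Projection onto $\Omega$ then gives

$$v^+=rq-(r-1,0,0,0)=-(v_2,v_1,v_3,v_4).$$

The map $v\mapsto-(v_2,v_1,v_3,v_4)$ is an involution that preserves the problem and the hierarchy. So the orbit has period two. It is not optimal, because $\tilde f(v)>0=\tilde f(0)$.

*The $\ell_1$ form.* Put $x=v+c$, with $c=(-1,1,N,-N)$, and let $\omega=(-1,1,1,-1)$. Then

$$\mu(\|x\|_1-\langle\omega,x\rangle)=2\mu\big[(v_1-1)_++(-v_2-1)_++(-v_3-N)_++(v_4-N)_+\big].$$

The orbit involves finitely many points and Lagrange multipliers. For large $N$ and $\mu$, replacing the constraint by this penalty therefore changes none of its steps.

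Moving the linear term into the smooth part does not change an ISTA step. Since $\omega\perp q$, the smooth part becomes $\|\Pi(x-c)-\mu t_J\omega\|^2/(2t_J)$ plus a constant, which has the required form. □

### 5.3 A coherent smooth model with two levels

Finally, we show that the order $m^{-1/2}$ in Corollary 1(a) is optimal under the hypotheses of [12] as well. In the following example $g=0$ and the coarse model is first order coherent. Algorithm 1 is then the alternation of the coarse correction step and the gradient step of MISTA.

**Theorem 5** *Let $J=2$, $h_1=h_2=1$, $\nu_1=m$, $\nu_2=1$ and $30/\sqrt m\le\beta\le1/20$. There are a convex $f$ on $\mathbb R^2$ with a 1-Lipschitz gradient and a starting point such that, with $g=0$, we have $F(x_k)-F_\star\ge\beta^2/144$ for all $k$.*

*Proof* Let $V_1$ be the $s$-axis, let $\alpha=\beta/12$, and put

$$f(s,w)=\tfrac14(w-\alpha s)^2+\tfrac18(|s+w|-1)_+^2.$$

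The Hessian of each quadratic piece has absolute row sums at most one, so $\nabla f$ is 1-Lipschitz. Also $F_\star=0$, while $f\ge\beta^2/144$ on

$$\mathcal B=[-1-3\beta,-1]\times[\beta/6,\beta/2].$$

Since $f$ is even, it suffices to show that one cycle maps $\mathcal B$ into $-\mathcal B$.

Start in $\mathcal B$. The coarse step $s\mapsto s-\partial_sf(s,w)$ is nondecreasing in $s$. It increases $s$ by at least $\alpha^2/2$ when $s\le1-w$, and it does not increase $s$ at $s=1-w+2\alpha w$. Since $m\alpha^2/2>3$, the coarse iterations end in $[1-w,1-w+2\alpha w]$. Their total displacement lies in $[2-\beta/2,2+3\beta]$.

Write $z_2=(\bar s,w)$ and $p=\bar s+w-1$. The preceding bounds give

$$1.97\beta\le p\le2.16\beta,\qquad1+1.47\beta\le\bar s\le1+2\beta.$$

The fine step yields

$$s^+=\bar s+\frac\alpha2(w-\alpha\bar s)-\frac p4\in[1,1+3\beta],\qquad -w^+=\frac p4-\frac w2-\frac{\alpha\bar s}2\in[0.19\beta,0.46\beta].$$

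Hence $x^+\in-\mathcal B$. □

## 6 Conclusions

We found the over-correction threshold $1+2/\rho$ of a Galerkin proximal V-cycle. It is exact when the smooth term is affine, the total step-sizes do not increase towards the fine level, and each intermediate level takes one step. Under the same conditions on the steps, it determines the margin for general smooth terms within a factor of two.

For two levels with a common step-size and one fine step, the margin $1/(2m)$ in the analysis of MISTA becomes $(2+o(1))/\sqrt m$, and this cannot be improved. With one step per level and geometrically graded step-sizes, no fixed factor above one is safe for all depths, and non-smooth problems lose their margin exponentially fast.

We have not determined the behaviour at the threshold itself, or the exact constant for a general smooth term. When the intermediate levels take several steps, Theorem 1 still applies, but we do not claim that it is sharp.
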